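# OVERRELAXATION FOR NONLINEAR ELLIPTIC PROBLEMS: CONVERGENCE FOR EVERY 0 < ω < 2 FROM SMOOTH GUESSES ON FINE MESHES

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** For a linear system with a positive definite matrix, successive overrelaxation converges for every factor $0<\omega<2$. For nonlinear elliptic difference equations the customary procedure is to visit the nodes in turn and to take at each one a single Newton step, multiplied by $\omega$. This is the approximate relaxation of Schechter [1], now called the SOR–Newton method; see Concus [2] for its use on minimal surfaces.

Convergence was proved in [1] at the cost of a restriction on $\omega$. The range is $\omega<2\mu/\nu$ for a problem with ellipticity constants $\mu\le\nu$. For the Plateau problem with mesh width $h$ and initial area $G(u^0)$ it is $\omega<2h^6/G(u^0)^3$. In general neither range contains even $\omega=1$. The later results known to us are local ones for a fixed system [3], or restrict or adjust $\omega$ [4; 5; 6], or concern semilinear equations [7].

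We show that on fine meshes no restriction is needed if the initial guess is smooth. Fix any $0<\omega<2$ and any dimension $d\ge2$, and take the nodes in an arbitrary order, the same in each sweep.

Theorem 5.1 concerns uniformly elliptic integrands, with Hessian Lipschitz in the gradient variable, on Lipschitz domains. For small $h$ the process converges from every guess whose residual is at most $h^{-\sigma}$. Here $\sigma>0$ is a constant, and the residual is scaled so as to approximate the differential operator. The guess need not be near the solution.

Theorem 8.1 concerns the Plateau problem on a $C^2$ domain of nonnegative mean curvature. This is the condition under which the continuous problem is solvable for all smooth data [8]. If the boundary values and the guess are taken from any $C^2$ function, the process converges for all $h$ below a threshold depending on that function, the domain and $\omega$.

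In both cases the maximum error after $k$ sweeps is $O(e^{-ckh^2})$, as for the Laplace equation with fixed $\omega$. An example in §6 shows that a merely Lipschitz guess does not suffice in Theorem 5.1. Our constants are not explicit, and we do not treat factors which tend to 2 as $h\to0$.

A Newton step is safe if it changes the slopes only slightly. The problem is to show that this remains true through all sweeps, although the process has no maximum principle. We show that the displacements satisfy one asymptotically.

The idea of regarding relaxation as evolution in time is Garabedian's [9]. We need a discrete form of De Giorgi's theorem. The versions in [10; 11] impose sign conditions which our scheme lacks, so a proof is included in §3. Linear $L^p$ smoothing estimates related to those of §4 are given in [12] for damped Gauss–Seidel sweeps. Our compactness arguments follow the pattern of Avellaneda and Lin [13], and §7 adapts the small-excess method for integrals of linear growth [14].

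**2. Definitions.** Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain. The node $i\in\mathbb Z^d$ stands for the point $hi$. Let $I$ be any set of nodes of $\Omega$ containing all those at distance more than $2h$ from $\partial\Omega$. These nodes are *free*. All others are *fixed* and carry prescribed values.

The *cell* $x$ is the set $\{x,x+e_1,\dots,x+e_d\}$, and $\mathcal C$ is the set of cells containing a free node. Put $\nabla w(x)=(w(x+e_j)-w(x))_{j=1}^d$ and $\nabla_h=h^{-1}\nabla$, and let $\nabla^*$ be the adjoint of $\nabla$. For functions of a continuous variable, $\nabla$ is the usual gradient. We seek the minimizer $u^*$ of

$$G(u)=h^d\sum_{x\in\mathcal C}F(x,\nabla_hu(x)).$$

For $d=2$ this is the scheme of [1, §7], apart from conventions at the boundary. We call $F$ *uniformly elliptic* if it is $C^2$ in $p$ and

$$0<\mu\le F_{pp}(x,p)\le\nu,\qquad |F_{pp}(x,p)-F_{pp}(x,q)|\le\Lambda|p-q|. \tag{2.1}$$

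No regularity in $x$ is required. On $I$ define the residual and the matrix

$$r(u)=h^{-d}\operatorname{grad}G(u)=h^{-1}\nabla^*F_p(x,\nabla_hu),\qquad A(u)=(a_{ij}(u))=\nabla^*F_{pp}(x,\nabla_hu)\nabla .$$

The Jacobian of $r$ is $h^{-2}A$. Vectors indexed by $I$ are extended by zero. We write $(v,w)=\sum vw$ and $\|v\|^2=(v,v)$, and $\|\cdot\|_\infty$ is the maximum norm.

Fix a total order $<$ on $I$. Let $u^{k,i}$ agree with $u^{k+1}$ at the free nodes $j<i$ and with $u^k$ elsewhere. The *approximate relaxation process* is

$$u_i^{k+1}=u_i^k-\omega h^2\,r_i(u^{k,i})/a_{ii}(u^{k,i}),\qquad i\in I. \tag{2.2}$$

Let $Q_R(x)$ be the cube $|y-x|_\infty\le R$, and let $Q_R=Q_R(0)$. By the exterior cone property there is $\theta>0$ such that, for small $h$,

$$\#(Q_R(x)\setminus I)\ge\theta\,\#Q_R(x)\qquad(x\notin I,\ R\ge0), \tag{2.3}$$

where $\#$ counts nodes. In §§3–5 the positive constants $c,C$, and those implied by $O$, depend only on $\Omega,\mu,\nu,\Lambda,\omega$.

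**3. An estimate for difference equations.** Let $b(x)$ be symmetric matrices with eigenvalues in $[\mu,\nu]$, and let $A=\nabla^*b\nabla$ on $I$.

We use De Giorgi's lemma in the following form [15, Chapter 7]. Suppose $W\in H^1(Q_s)$ satisfies

$$\int\eta^2|\nabla(W-t)_+|^2\le C\int|\nabla\eta|^2(W-t)_+^2 \tag{3.1}$$

for all $t\ge t_0$ and all smooth $\eta$ supported inside $Q_s$. Then the supremum of $(W-t_0)_+$ on $Q_{s/2}$ is bounded by a constant times its root mean square on $Q_s$. If also $W\le t_0$ on a given positive fraction of $Q_{s/2}$, then

$$\sup_{Q_{s/4}}(W-t_0)_+\le\gamma\sup_{Q_s}(W-t_0)_+, \tag{3.2}$$

where $\gamma<1$ depends only on $d$, $C$ and the fraction.

LEMMA 3.1. *There is $\alpha\in(0,1]$ such that, for every $w$ vanishing off $I$, every node $x$ and every $R\ge1$,*

$$|w(x)|+R^\alpha|\nabla w(x)|\le C\big(\operatorname{avg}_{Q_R(x)}w^2\big)^{1/2}+CR^2\|Aw\|_\infty .$$

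**Proof.** Take $x=0$, and let $e(R)$ be the root mean square deviation of $w$ from its mean on $Q_R$. It suffices to find $\tau\le1/16$ and $R_0$ such that

$$e(\tau R)\le\tfrac12e(R)+CR^2\|Aw\|_\infty\qquad(R\ge R_0). \tag{3.3}$$

Indeed, with $\tau^\alpha=1/2$, iteration then gives $e(s)\le C(s/R)^\alpha(e(R)+R^2\|Aw\|_\infty)$ for $1\le s\le R$. The gradient bound follows by taking $s=1$. The bound for $w(0)$ follows by adding the differences of the means on successive cubes.

Fix $\tau$, to be specified below, and suppose (3.3) fails for every $R_0$ and $C$. There is then a sequence of data $(I,b,w,R)$ satisfying (2.3) with

$$R\to\infty,\qquad e(R)=1,\qquad R^2\|Aw\|_\infty\to0,\qquad e(\tau R)>1/2.$$

If $Q_{R/2}$ contains a fixed node, (2.3) gives $\operatorname{avg}_{Q_R}w^2\le C$. Otherwise we arrange this by subtracting the mean. Passing to a subsequence, we may suppose that for each rational $s$ the cube $Q_{sR}$ eventually always contains a fixed node, or eventually never does.

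Consider a cube $Q_s(y)$ with $s\ge1$ and $Q_{8s}(y)\subset Q_{R/2}$, and a cutoff $\eta$ for $Q_s(y)$. If $Q_{4s}(y)\subset I$, multiply $Aw$ by $\eta^2(w-\bar w)$, where $\bar w$ is the local mean. Otherwise multiply by $\eta^2w$; in this case $w$ vanishes on a fixed fraction of $Q_{8s}(y)$. Summation by parts and the Sobolev–Poincaré inequality give, with $p=2d/(d+2)$,

$$\operatorname{avg}_{Q_s(y)}|R\nabla w|^2\le C\big(\operatorname{avg}_{Q_{8s}(y)}|R\nabla w|^{p}\big)^{2/p}+C .$$

If $\nabla w$ is extended as a step function, such an inequality is trivial for $s<1$. The same multiplication bounds $\operatorname{avg}_{Q_{R/3}}|R\nabla w|^2$. By Gehring's lemma on reverse Hölder inequalities [15, Chapter 6] there is $q\in(2,3]$ with

$$\operatorname{avg}_{Q_{R/4}}|R\nabla w|^q\le C. \tag{3.4}$$

Thus the multilinear interpolants of $w(R\,\cdot)$ have a limit $W$ along a subsequence, weakly in $H^1(Q_{1/5})$ and strongly in $L^2$.

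Say that $t$ *cuts* a cell if $w$ takes values on it both above and below $t$. Let $\Gamma(t)=R^{2-d}\sum|\nabla w|^2$, summed over the cut cells of $Q_{R/4}$. By (3.4),

$$\int_t^{t+1}\Gamma\le R^{2-d}\sum_{Q_{R/4}}|\nabla w|^2\min(1,2|\nabla w|)\le CR^{2-q}\to0 .$$

For any $t$ we can therefore choose levels $t'\ge t$ with $t'\to t$ and $\Gamma(t')\to0$. Let $V=(w-t')_+$, and let $\eta_R=\eta(\cdot/R)$ with $\eta$ supported inside $Q_{1/5}$. Suppose that $t\ge0$, or that the support of $\eta_R$ contains no fixed node. Then $\eta_R^2V$ vanishes off $I$.

On an uncut cell either $\nabla V=\nabla w$ or $V\equiv0$. On a cut cell $V=O(|\nabla w|)$. Hence

$$R^{2-d}\sum b\nabla V\cdot\nabla(\eta_R^2V)=R^{2-d}(Aw,\eta_R^2V)+O(\Gamma(t'))\to0 .$$

Expanding the product and using lower semicontinuity, we obtain (3.1) for $W$. The same holds for $-W$. In particular $|W|\le C$ on $Q_{1/10}$.

Let $s=16^{-j}$, $j\ge1$. If $Q_{sR/4}$ contains no fixed node, apply (3.2) in $Q_{s/4}$ to one of $\pm W$, with $t_0$ the middle of its range. Otherwise (2.3) shows that $W$ vanishes on a fixed fraction of $Q_{s/2}$, and we apply (3.2) in $Q_s$ to both of $\pm W$ with $t_0=0$. In either case

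$$\operatorname{osc}_{Q_{s/16}}W\le\gamma'\operatorname{osc}_{Q_s}W$$

with a constant $\gamma'<1$. So $\operatorname{osc}_{Q_\tau}W\le1/4$ for a $\tau$ depending only on $d,\mu,\nu,\theta$. This contradicts $e(\tau R)>1/2$. ∎

**4. The linear process.** With $A$ as in §3, write $A=D+L+L^T$, where $D$ is diagonal and $L$ is strictly lower triangular in the given order. Put

$$M=\omega^{-1}D+L=\kappa D+\tfrac12A+S,\qquad \kappa=\omega^{-1}-\tfrac12>0,\quad S=\tfrac12(L-L^T). \tag{4.1}$$

One sweep of linear overrelaxation multiplies the error by $T=1-M^{-1}A$. We have $D\ge2d\mu$. The entries of $A$, $M$ and $S$ are bounded, and vanish unless the two nodes lie in a common cell.

Call a positive function $\rho$ on $\mathbb Z^d$ *$\varepsilon$-flat* if $|\log\rho(x+e_j)-\log\rho(x)|\le\varepsilon$ for all $x,j$. Let $\|v\|_\rho^2=\sum\rho v^2$ and $E_\rho(v)=\sum\rho\nabla v\cdot b\nabla v$. We take $\varepsilon\le\varepsilon_0$, a small constant. The product rule and the skew symmetry of $S$ give

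$$(Av,\rho z)=\sum\rho\nabla v\cdot b\nabla z+O(\varepsilon\|\nabla v\|_\rho\|z\|_\rho),\qquad (Sz,\rho z)=O(\varepsilon\|z\|_\rho^2). \tag{4.2}$$

Suppose $Mz+Av=f$. Write the left side as $\kappa Dz+A(v+\frac12z)+Sz$ and multiply by $\rho z$. This gives

$$E_\rho(v+z)-E_\rho(v)+c\|z\|_\rho^2\le C\varepsilon^2E_\rho(v)+C\|f\|_\rho^2 . \tag{4.3}$$

Let $m_j=\sum_{i\in I}M_{ij}$. If $\psi$ vanishes off $I$, then

$$\Big|(Mz,\psi)-\sum mz\psi\Big|=\Big|\sum_{i,j}M_{ij}z_j(\psi_i-\psi_j)\Big|\le C\|z\|_\rho\|\nabla\psi\|_{1/\rho}. \tag{4.4}$$

The $m_j$ need not be positive. However $(Mw,w)\ge c\|w\|^2$, so (4.4) implies

$$\sum mw^2\ge c\|w\|^2-C\|\nabla w\|^2 . \tag{4.5}$$

THEOREM 4.1. *For $0<\omega<2$, any order of the nodes and $k\ge1$,*

$$\|M^{-1}v\|_\infty+\|T^kv\|_\infty+k^{\alpha/2}\|\nabla T^kv\|_\infty\le C\|v\|_\infty .$$

**Proof.** By (4.2), $(Mz,\rho z)\ge c\|z\|_\rho^2$, so that $\|z\|_\rho\le C\|Mz\|_\rho$. The weights $\rho=e^{-\varepsilon_0|x-y|}$, with $y$ arbitrary, yield the bound for $M^{-1}$.

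Let $v^j=T^jv$ and $z^j=v^{j+1}-v^j$, so that $Mz^j+Av^j=0$. Multiply by $\rho v^j$ and use (4.2) and (4.4):

$$\sum\rho m\big((v^{j+1})^2-(v^j)^2\big)+E_\rho(v^j)\le C\|z^j\|_\rho^2+C\varepsilon^2\|v^j\|_\rho^2 .$$

Put $H(v)=\sum\rho mv^2+NE_\rho(v)$ with a large constant $N$. By (4.5) applied to $\rho^{1/2}v$, the form $H(v)$ is comparable to $\|v\|_\rho^2$. Adding $N$ times (4.3), we get

$$H(v^{j+1})+E_\rho(v^j)\le(1+C\varepsilon^2)H(v^j).$$

Take $\varepsilon=\varepsilon_0k^{-1/2}$. Then $\|T^jv\|_\rho\le C\|v\|_\rho$ for $j\le k$, and $\sum_{j\le k}E_\rho(v^j)\le C\|v\|_\rho^2$. By (4.3), $E_\rho(v^j)$ grows by at most a bounded factor in this range. Therefore $E_\rho(v^j)\le Ck^{-1}\|v\|_\rho^2$ for $k/2\le j\le k$.

Summing (4.3) over these $j$ gives $\sum\|z^j\|_\rho^2\le Ck^{-1}\|v\|_\rho^2$. Since $z^k=T^{k-j}z^j$, it follows that $\|z^k\|_\rho\le Ck^{-1}\|v\|_\rho$. Define

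$$[v]_k=\max_y\big(\operatorname{avg}_{Q_{\sqrt k}(y)}v^2\big)^{1/2}.$$

With the weights $e^{-\varepsilon|x-y|}$ we have proved

$$[T^kv]_k+k\,[T^k(T-1)v]_k\le C[v]_k. \tag{4.6}$$

Let $\beta_k$ be the norm of $T^k$ from $[\,\cdot\,]_k$ to $\|\cdot\|_\infty$. For $k\ge2$ let $l=\lfloor k/2\rfloor$. The norms with indices $k$, $l$ and $k-l$ are uniformly equivalent. From $AT^k=-MT^l\,T^{k-l}(T-1)$ and (4.6) we obtain $\|AT^kv\|_\infty\le C\beta_lk^{-1}[v]_k$. Lemma 3.1, with $R=s\sqrt k\ge1$ and $s<1$, now gives

$$\|T^kv\|_\infty+R^\alpha\|\nabla T^kv\|_\infty\le C(s^{-d/2}+s^2\beta_l)[v]_k .$$

Fix $s$ so that $Cs^2\le1/2$. Then $\beta_k\le C+\frac12\beta_l$ for $k\ge s^{-2}$, and (4.6) bounds the remaining $\beta_k$. Thus $\beta_k$ is bounded, and the last display gives the theorem. ∎

**5. Convergence for uniformly elliptic problems.**

THEOREM 5.1. *Let $\Omega$ be a bounded Lipschitz domain, let $F$ satisfy* (2.1), *and let $0<\omega<2$. There are positive $\sigma,h_0,c,C$, depending only on $\Omega,\mu,\nu,\Lambda,\omega$, with the following property. Suppose $h\le h_0$ and*

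$$\|r(u^0)\|_\infty\le K\le h^{-\sigma}.$$

*Then, for any fixed order of the nodes, no step of* (2.2) *increases $G$, and for all $k$*

$$\|r(u^k)\|_\infty\le CK,\qquad \|u^k-u^*\|_\infty\le CKe^{-ckh^2}.$$

If $F$ is independent of $x$, for example, the restriction of any $C^2$ function to the lattice has bounded residual. It therefore satisfies the hypothesis for all small $h$.

**Proof.** We may assume $K>0$. Put

$$\sigma=\alpha/50,\qquad\delta=hK\le h^{1-\sigma},\qquad v^k=\frac{u^{k+1}-u^k}{Kh^2},\qquad z^k=v^{k+1}-v^k .$$

Sweep $k$ changes the slopes by $\delta\nabla v^k$. Let $A_k,M_k,T_k,m^k$ be formed as in §4 from $b^k=F_{pp}(x,\nabla_hu^k)$. The process reads

$$\omega^{-1}a_{ii}(u^{k,i})\,v_i^k+K^{-1}r_i(u^{k,i})=0. \tag{5.1}$$

Our aim is to bound $\|v^k\|_\infty$ by a constant.

*(i) One sweep.* The $a_{ij}$ are bounded. Hence (5.1) gives, both in $\|\cdot\|$ and in $\|\cdot\|_\infty$,

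$$\|r(u^k)\|+\|r(u^{k+1})\|\le CK\|v^k\|. \tag{5.2}$$

Expanding (5.1) about $u^k$, we also have

$$(M_kv^k)_i=-K^{-1}r_i(u^k)+O\big(\delta\max_{j\le i}|v_j^k|^2\big). \tag{5.3}$$

Let $C_0\ge1$ be the constant of Theorem 4.1. Suppose $\|r(u^k)\|_\infty\le PK$ with $\delta P$ small. We claim that $\|v^k\|_\infty\le2C_0P$. If this bound holds at the nodes $j<i$, then (5.1) gives $|v_i^k|\le CP$. Since $M_k$ is triangular, (5.3) improves this to $|v_i^k|\le C_0(P+C\delta P^2)\le2C_0P$. The claim follows by induction on $i$.

Thus there is $C_1\ge1$ such that $\|v^0\|_\infty\le C_1$, and such that $\|v^{k+1}\|_\infty\le C_1\|v^k\|_\infty$ whenever $\delta\|v^k\|_\infty$ is small.

Set $N=C_0C_1+2$, and suppose there is a first index $k_*$ with $\|v^{k_*}\|_\infty>N$. Then $\|v^k\|_\infty\le C_1N$ for all $k\le k_*$. We shall reach a contradiction for small $h$.

*(ii) An upper bound for $k_*$.* During a sweep $k\le k_*$ the slopes vary by $O(\delta)$. By Taylor's formula, a displacement $s$ at node $i$ lowers $G$ by $h^{d-2}s^2(\kappa a_{ii}+O(\delta))$. Hence, by (5.2),

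$$G(u^k)-G(u^{k+1})\ge cK^2h^{d+2}\|v^k\|^2\ge ch^{d+2}\|r(u^k)\|^2 . \tag{5.4}$$

The discrete Poincaré inequality gives $A(u)\ge ch^2$, and so

$$ch^d\|u-u^*\|^2\le G(u)-G(u^*)\le Ch^d\|r(u)\|^2 .$$

Consequently

$$ch^d\|u^k-u^*\|^2\le G(u^k)-G(u^*)\le CK^2e^{-ckh^2}\qquad(k\le k_*). \tag{5.5}$$

Since $\|v^{k_*}\|>1$, (5.4) and (5.5) imply

$$k_*\le Ch^{-2}\log(1/h). \tag{5.6}$$

*(iii) The equation for the displacements.* Let $k<k_*$. Then $u^{k+1,i}-u^{k,i}=Kh^2w$, where $w=v^k+z^k1_{\{j<i\}}$. Subtracting two consecutive equations (5.1), we find

$$\omega^{-1}a_{ii}(u^{k+1,i})z_i^k+\omega^{-1}\big[a_{ii}(u^{k+1,i})-a_{ii}(u^{k,i})\big]v_i^k+(\nabla^*\bar b\nabla w)_i=0 .$$

Here $\bar b$ is the mean of $F_{pp}$ along the segment from $u^{k,i}$ to $u^{k+1,i}$. We have $\bar b=b^k+O(\delta)$ and $a_{ii}(u^{k+1,i})=a_{ii}(u^k)+O(\delta)$. Because $a_{ii}$ depends only on slopes, the bracket is at most $C\delta\sum|\nabla w|$, summed over the cells containing $i$. Therefore

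$$M_kz^k+A_kv^k=f^k,\qquad \|f^k\|_\infty\le C\delta,\qquad\|f^k\|_\rho\le C\delta\big(\|\nabla v^k\|_\rho+\|z^k\|_\rho\big) \tag{5.7}$$

for every $\varepsilon_0$-flat $\rho$.

*(iv) Smoothing.* For $j\le k\le k_*$ we have $b^k-b^j=O(\delta(k-j))$. Freezing the coefficients of (5.7) at sweep $j$ and applying Theorem 4.1, we get

$$\|v^k-T_j^{k-j}v^j\|_\infty\le C\delta(k-j)^2 .$$

Let $k_0=\lfloor\delta^{-1/3}\rfloor$. The choice $j=0$ shows that $k_*>k_0$ and $\|v^{k_0}\|_\infty\le N-1$. The choice $j=k-k_0$ gives

$$\|\nabla v^k\|_\infty\le C\delta^{\alpha/6}\qquad(k_0\le k\le k_*). \tag{5.8}$$

By (5.7), $\|z^k\|_\infty$ satisfies the same bound for $k_0\le k<k_*$.

*(v) The asymptotic maximum principle.* Repeated use of (iv) could lose a factor $C_0$ every $k_0$ sweeps, so we argue differently from here on. Put

$$\lambda=\delta^{-\alpha/12},\qquad\rho_k=\cosh\lambda v^k,\qquad X_k=\lambda^{-2}\sum_I\rho_k,\qquad E_k=\sum\rho_k\nabla v^k\cdot b^k\nabla v^k .$$

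By (iv), for $k_0\le k<k_*$ the weights $\rho_k$ and $\rho_{k+1}$ are $\varepsilon$-flat and $\rho_{k+1}=\rho_k(1+O(\varepsilon))$. Here $\varepsilon=C/\lambda\ge\delta$, and $\varepsilon\to0$ with $h$. Define

$$Y_k=\lambda^{-2}\sum_I m^k(\rho_k-1),\qquad\Psi_k=Y_k+N_1E_k+\lambda^{-2}\#I .$$

Apply (4.5) to $w=\sqrt2\sinh(\lambda v^k/2)$, whose square is $\rho_k-1$. For a large constant $N_1$ this gives $\Psi_k\ge cX_k$. Also $\Psi_k\le CX_k$, by (5.8).

Drop the index $k$ and multiply (5.7) by $\psi=\lambda^{-1}\sinh\lambda v$. We have $\nabla\psi=\rho\nabla v+O(\varepsilon\rho|\nabla v|)$, so that

$$(Av,\psi)=(1+O(\varepsilon))E .$$

Next, $\lambda^{-2}(\rho_{k+1}-\rho)=z\psi+O(\rho z^2)$. Hence (4.4) gives

$$(Mz,\psi)=\lambda^{-2}\sum m(\rho_{k+1}-\rho)+O\big(\|z\|_\rho^2+\|z\|_\rho E^{1/2}\big).$$

Since $|\psi|\le\rho/\lambda$, we have $|(f,\psi)|\le C\delta(E^{1/2}+\|z\|_\rho)X^{1/2}$. Finally $|m^{k+1}_j-m_j^k|\le C\delta\sum|\nabla v|$, summed over the cells containing $j$. So

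$$\lambda^{-2}\sum_I|m^{k+1}-m^k|\rho_{k+1}\le C\delta E^{1/2}X^{1/2}.$$

These estimates combine to give

$$Y_{k+1}-Y_k\le-\tfrac12E_k+C\|z\|_\rho^2+C\delta^2X_k .$$

Passing from $\rho_k,b^k$ to $\rho_{k+1},b^{k+1}$ changes a weighted energy by a factor $1+O(\varepsilon)$. Thus (4.3) and (5.7) give

$$E_{k+1}-E_k\le C\varepsilon E_k-c\|z\|_\rho^2 .$$

Choose $N_1$ large and then $h_0$ small. It follows that $\Psi_{k+1}\le(1+C\delta^2)\Psi_k$. Comparing the indices $k_0$ and $k_*$, we obtain

$$e^{\lambda N}\le Ch^{-d}e^{C\delta^2k_*}e^{\lambda(N-1)} .$$

By (5.6), this means $\lambda\le C(1+K^2)\log(1/h)\le Ch^{-2\sigma}\log(1/h)$. But $\lambda\ge h^{-(1-\sigma)\alpha/12}\ge h^{-4\sigma}$, which is a contradiction for small $h$.

*(vi) Conclusion.* We now have $\|v^k\|_\infty\le N$ for all $k$. Hence (5.4) and (5.5) hold for all $k$, and (5.8) holds for all $k\ge k_0$. The residual bound is (5.2).

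The error $w=u^k-u^*$ satisfies $\nabla^*\bar b\nabla w=h^2r(u^k)$ for a mean Hessian $\bar b$. Lemma 3.1 with $R=s/h$, together with (5.5), gives

$$\|w\|_\infty\le CK\big(s^{-d/2}e^{-ckh^2}+s^2\big)$$

for $s\ge h$. For $s<h$ this follows from (5.5) alone. Choosing $s$ to make the two terms equal completes the proof. ∎

**6. Remarks.** 1. One may instead solve each scalar equation exactly and multiply the displacement by $\omega$. Then $a_{ii}(u^{k,i})$ in (5.1) is replaced by its mean on the segment from $u^{k,i}$ to the scalar minimizer. This mean lies between positive constants and equals $a_{ii}(u^k)+O(\delta\max_{j\le i}|v_j^k|)$. Its change from one sweep to the next satisfies the bound in (iii), with an added term $C\delta|z_i^k|$. No other property was used. Thus Theorem 5.1, and with it Theorem 8.1 below, holds for this process too.

2. The hypothesis of Theorem 5.1 cannot be weakened to $\|r(u^0)\|_\infty\le C/h$. Given $\omega\in(0,2)$, let

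$$F=f(p_1)+f(p_2),\qquad f(t)=(1+t^2)^{1/2}+\epsilon t^2 .$$

The ratio $f'(t)/(tf''(t))$ tends to 1 as $t\to0$, and it equals $1+t^2$ when $\epsilon=0$. For small $\epsilon>0$ it therefore equals $2/\omega$ at some $t>0$. On the unit square, with $1/h$ even, all interior nodes free and zero boundary values, take

$$u^0_i=th\sin(\pi i_1/2)\sin(\pi i_2/2).$$

Relax first the nodes with $i_1+i_2$ even. Each nonzero value changes sign, and every other node has zero residual when it is visited. Hence $u^k=(-1)^ku^0$. The process cycles on every such mesh, although $u^0$ has bounded slopes and lies within $O(h)$ of $u^*=0$.

**7. A bound for the slopes.** From now on $F(p)=(1+|p|^2)^{1/2}$ and $\partial\Omega$ is $C^2$. The fixed nodes carry the values of a function $\phi\in C^2(\mathbb R^d)$, which we may take to have compact support. We identify nodes with their positions, and write $d_\Omega$ for the distance to $\partial\Omega$.

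To apply Theorem 5.1 we shall alter $F$ for large $|p|$. The resulting residual bound depends on the alteration, so we need a bound for the slopes which does not.

LEMMA 7.1. *For each $L_0$ there is $L_1=L_1(\Omega,\phi,L_0)$ with the following property. Let $u_h$, for a sequence $h\to0$, equal $\phi$ at the fixed nodes and satisfy $\|r(u_h)\|_\infty\le P$ for some finite $P$. Suppose $\max_I|u_h-U|\to0$, where $U\in C^1(\bar\Omega)$, $U=\phi$ on $\partial\Omega$, and $|\nabla U|\le L_0$. Then*

$$\limsup_{h\to0}\max_{\mathcal C}|\nabla_hu_h|\le L_1 .$$

**Proof.** In this proof constants depend only on $\Omega,\phi,L_0$. Let $\Phi(q)=\min(|q|^2,|q|)$, and note that

$$at\le a^2+\Phi(t)\qquad(0\le a\le1,\ t\ge0). \tag{7.1}$$

For bounded $p$ and all $q$, the vector $J=F_p(p+q)-F_p(p)$ satisfies

$$J\cdot q\ge c\Phi(q),\qquad|J|\le C\min(|q|,1),\qquad|J-F_{pp}(p)q|\le C\Phi(q). \tag{7.2}$$

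We use two kinds of balls $B_\rho(y)$. An *interior* ball has $y\in\Omega$ and $d_\Omega(y)\ge2\rho$. Its comparison functions $\ell$ are the affine functions, and the *slope* of $\ell$ is $\nabla\ell$. A *boundary* ball has $y\in\partial\Omega$. Its comparison functions equal $\phi+s\,d_\Omega$ at free nodes and $\phi$ at fixed nodes, and the slope is $s$. Write $u=u_h$ and

$$e(\rho,\ell)^2=(h/\rho)^d\sum_{B_\rho(y)}\Phi\big((u-\ell)/\rho\big),\qquad\gamma(\rho)=(1+P)\rho+(h/\rho)^{1/2}.$$

We claim that there are constants $\tau<1/8$, $\epsilon$, $C_2$, $C_3$ with the following property.

(∗) *Suppose the slope of $\ell$ has size at most $L_0+2\sup|\nabla\phi|+3$, and $\lambda=e(\rho,\ell)+C_2\gamma(\rho)\le\epsilon$. Then some $\ell'$ of the same kind has $e(\tau\rho,\ell')\le\lambda/2$, and its slope differs from that of $\ell$ by at most $C_3\lambda$.*

The constants $\tau$ and $C_3$ are fixed below. If no $\epsilon$ and $C_2$ will do, there is a sequence of counterexamples with $\lambda\to0$ and $\gamma/\lambda\to0$.

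Let $w=u-\ell$. Let $p=\nabla\ell$ in the interior case, and $p=\nabla\phi(y)+sn$ in the boundary case, where $n$ is the inner normal at $y$. We may assume that $p$ and $n$ converge. Write $\sum'$ for $(h/\rho)^d$ times a sum over the nodes, or the cells of $\mathcal C$, in the ball.

The vector $g=\nabla_h\ell-p$ is bounded on these cells. It is $O(\rho)$ except on $O((\rho/h)^{d-1})$ cells next to $\partial\Omega$. Hence $\sum'|g|^2\le C\gamma^2$. With $q=\nabla_hu-p=\nabla_hw+g$ and $J$ as above,

$$\sum{}'J\cdot\nabla_h\zeta=\sum{}'r(u)\,\zeta \tag{7.3}$$

whenever $\zeta$ vanishes at fixed nodes and outside $B_{3\rho/4}(y)$.

Take $\zeta=\eta^2w$, where $\eta$ is a cutoff equal to 1 on $B_{\rho/2}(y)$. By (7.2), $J\cdot\nabla_hw\ge c\Phi(q)-C|g|^2$. The remaining terms are bounded by multiples of $\eta|J|t$ and $(h/\rho+P\rho)t$, where $t$ is $|w|/\rho$ at a vertex of the cell. Treating $t\le1$ and $t>1$ separately, we bound $\eta|J|t$ by an arbitrarily small multiple of $\eta^2\Phi(q)$ plus $C\Phi(t)$. The other term is at most $\gamma^2+\Phi(t)$, by (7.1). We conclude that

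$$\sum{}'\eta^2\big(\Phi(q)+\Phi(\nabla_hw)\big)\le C\lambda^2 . \tag{7.4}$$

Let $V$ be the multilinear interpolant of $w(y+\rho x)/(\rho\lambda)$. Since $\Phi$ is comparable to a convex function and $\Phi(2t)\le4\Phi(t)$, sums of $\Phi$ over vertices are comparable to the corresponding integrals for interpolants. Thus

$$\int_{B_{1/3}}\Phi(\lambda V)+\Phi(\lambda\nabla V)\le C\lambda^2 .$$

Each of $V$ and $\nabla V$ is therefore the sum of a part bounded in $L^2$ and a part which is $O(\lambda)$ in $L^1$. A subsequence of the $V$ converges in $L^1$ and almost everywhere to some $W$ with $\|W\|_{H^1}\le C$.

By (7.1), $|\nabla[\Phi(\lambda V)]|\le2\Phi(\lambda V)+2\Phi(\lambda\nabla V)$. So the functions $\lambda^{-2}\Phi(\lambda V)$ are bounded in $W^{1,1}$, and hence uniformly integrable.

Divide (7.3) by $\lambda$ and use (7.4) and the last inequality of (7.2). In the interior case we find $\operatorname{div}(F_{pp}(p)\nabla W)=0$ in $B_{1/3}$. In the boundary case this holds where $x\cdot n>0$, and $W=0$ on the other half of the ball.

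The equation has constant coefficients. Hence $|W-W_0|\le C|x|^2$ on $B_{1/4}$, where $W_0$ is affine, respectively a multiple of $(x\cdot n)_+$, and $|\nabla W_0|$ is at most a constant $C_3$. Form $\ell'$ by adding $\rho\lambda W_0((\cdot-y)/\rho)$ to $\ell$; in the boundary case add instead the corresponding multiple of $d_\Omega$ at the free nodes. By uniform integrability,

$$\limsup\lambda^{-2}e(\tau\rho,\ell')^2\le C\tau^{-d-2}\int_{B_{2\tau}}|W-W_0|^2\le C\tau^2 .$$

Fixing $\tau$ with $C\tau^2<1/4$ gives a contradiction and proves (∗).

We now iterate. Let $\xi>0$ be a small constant and $R_0=\xi^{-2}$. Choose $\rho_0$ with $(1+P)\rho_0\le\xi$. Take it so small that, for small $h$, every boundary ball of radius $\rho_0$ and every interior ball of radius $\rho_0/8$ has $e\le\xi$. For this use the slope $\partial_n(U-\phi)(y)$, respectively the tangent plane of $U$.

Along a sequence of radii with ratio $\tau$ lying between $R_0h$ and $\rho_0$, we have $\sum\gamma\le C\xi$. If $\xi$ is small, (∗) can therefore be applied at each radius in turn. The excess $e$ and the total change of slope remain $O(\xi)$. Although $\rho_0$ depends on $P$ and $U$, the constants $\xi$ and $R_0$ do not.

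Let $x\in\mathcal C$. If $d_\Omega(x)\ge\rho_0/4$, iterate on interior balls about $x$. Otherwise iterate on boundary balls about a nearest boundary point, down to the last radius which is at least $4\max(d_\Omega(x),R_0h)$. If $d_\Omega(x)\le2R_0h$, stop there. If not, pass to the interior ball of radius $d_\Omega(x)/2$ about $x$, and replace $\ell$ by its tangent plane at $x$. The two radii are comparable, so the excess is still $O(\xi)$, and we continue on interior balls.

In each case we end with a ball containing the cell $x$, of radius between $R_0h$ and $CR_0h$, on which $e\le1$ for an $\ell$ of bounded slope. Hence $|u-\ell|\le CR_0^{d+1}h$ at the vertices of the cell, which bounds $\nabla_hu(x)$. ∎

**8. Application to the Plateau problem.**

THEOREM 8.1. *Let $\Omega\subset\mathbb R^d$ be a bounded $C^2$ domain whose boundary has nonnegative mean curvature, for instance a convex one. Let $F(p)=(1+|p|^2)^{1/2}$, $\phi\in C^2(\mathbb R^d)$ and $0<\omega<2$. There are positive $h_0,c,C$, depending only on $\Omega,\phi,\omega$, with the following property. For $h\le h_0$ and any fixed order of the nodes, the process* (2.2) *with $u^0=\phi$ never increases $G$, and for all $k$*

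$$\max_{\mathcal C}|\nabla_hu^k|\le C,\qquad\|u^k-u^*\|_\infty\le Ce^{-ckh^2}.$$

**Proof.** *(i) Barriers.* We use the classical construction [16, Chapter 14]. Near $\partial\Omega$ we have $\Delta d_\Omega\le0$ and $D^2d_\Omega\,\nabla d_\Omega=0$. If $w=\phi+\psi(d_\Omega)$ with $\psi'\ge1$ and $\psi''\le0$, it follows that

$$(1+|\nabla w|^2)\Delta w-D^2w(\nabla w,\nabla w)\le\psi''+\beta\psi'^2$$

for some $\beta=\beta(\Omega,\phi)>0$. Take $\psi(s)=\beta^{-1}\log(1+s/s_0^2)$, for which the right side vanishes. Choose $s_0$ so small that $\psi'\ge1$ on $[0,s_0]$ and $\psi(s_0)\ge\operatorname{osc}\phi$.

In the layer $d_\Omega<s_0$, the function $\phi+\psi(d_\Omega)$ is then a supersolution of the minimal surface equation. Likewise $\phi-\psi(d_\Omega)$ is a subsolution. Their slopes are at most

$$L_0=\sup|\nabla\phi|+\psi'(0).$$

Let $L_1$ be given by Lemma 7.1, and fix $L_*>\max(L_1,\sqrt d\,L_0)$.

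*(ii) The altered problem.* Let $\tilde F(p)=F(p)+\chi(|p|)$, where $\chi$ is smooth and convex, $\chi=0$ on $[0,L_*+1]$, and $\chi''=1$ beyond $L_*+2$. Then $\tilde F$ satisfies (2.1). The residual of $\phi$ is bounded by a constant $K\ge1$, so Theorem 5.1 applies to the process for $\tilde F$ when $h$ is small.

We claim that for small $h$ all its iterates $u^k$ have slopes at most $L_*$. The intermediate vectors $u^{k,i}$ then have slopes at most $L_*+O(h)$, so the processes for $F$ and $\tilde F$ coincide. Their limit is a stationary point of both functions $G$, and hence the minimizer of both. The theorem therefore follows from the claim.

Suppose the claim fails along a sequence $h\to0$, with any choices of $I$ and of the order. Let $k_h$ be the first index at which a slope exceeds $L_*$. For $k\le k_h$ the slopes are at most $L_*+1$, and $\|u^{k+1}-u^k\|_\infty\le Ch^2$.

Assign the time $t=kh^2$ to $u^k$ and interpolate. Along a subsequence, $k_hh^2\to t_*\in[0,\infty]$, and the interpolants converge locally uniformly for $t<t_*$ to a Lipschitz function $U(x,t)$. It equals $\phi$ for $t=0$ and on $\partial\Omega$. We may also suppose that $u^{k_h}$ converges uniformly to some $U_*$.

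If $t_*=0$, then $U_*=\phi$. Otherwise $U(\cdot,t)\to U_*$ as $t\to t_*$; when $t_*=\infty$ this follows from the exponential estimate of Theorem 5.1.

*(iii) The limit equation.* Away from $\partial\Omega$, a first difference quotient of $u^k$ satisfies a uniformly elliptic linear difference equation. Its right side is a difference quotient of the bounded function $r(u^k)$. Multiplying by the difference quotient of $u^k$ and a squared cutoff, we bound the second difference quotients locally in $L^2$. So for each $t$, $\nabla_hu^k\to\nabla U$ boundedly and in $L^2_{\rm loc}$. In the same sense $a_{ii}\to a(\nabla U)$, where

$$a(p)=\sum_{j,l}\tilde F_{p_jp_l}(p)+\sum_j\tilde F_{p_jp_j}(p).$$

By (5.3), $KM_kv^k=-r(u^k)+O(h)$, and $Kv^k\to U_t$ weakly. Let $\zeta$ be smooth with compact support in $\Omega\times(0,t_*)$. In the decomposition (4.1) we have

$$(Av,\zeta)=\sum b\nabla v\cdot\nabla\zeta,\qquad (Sv,\zeta)=\tfrac12\sum S_{ij}(v_j\zeta_i-v_i\zeta_j).$$

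By (5.8), both are $o(h^{-d})$. Thus the order of the nodes disappears in the limit, and

$$\kappa\,a(\nabla U)\,U_t=\operatorname{div}\tilde F_p(\nabla U). \tag{8.1}$$

Each $U(\cdot,t)$, and also $U_*$, is a bounded weak solution of $\operatorname{div}\tilde F_p(\nabla U)=g$ with $|g|\le C$ and boundary values $\phi$. On a $C^2$ domain such solutions have a bounded, Hölder continuous gradient in $\bar\Omega$, with estimates depending only on the data [17, Theorem 1]. The coefficients $\tilde F_{pp}(\nabla U)$ are therefore equicontinuous. The linear $L^q$ theory [16, Chapter 9] then bounds $U(\cdot,t)$ in $W^{2,q}(\Omega)$ for any fixed $q>d$, uniformly in $t$.

*(iv) Comparison.* Let $U_1$ be $U$ or a spatial translate of $U$. Let $U_2$ be $U$ plus a constant, or a stationary supersolution. Suppose $w=U_1-U_2$ is nonpositive initially and on the lateral boundary of a cylinder where both are defined. Put $m=\kappa a(\nabla U_1)$. Since $U_t$ is bounded and $a$ is Lipschitz, (8.1) gives

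$$mw_t-\operatorname{div}(b\nabla w)\le C|\nabla w|$$

with $b$ uniformly elliptic. Multiply by $w_+/m$. Since $\nabla m$ is bounded in $L^q$, the inequalities of Hölder and Gagliardo–Nirenberg yield

$$\frac{d}{dt}\|w_+\|_{L^2}^2+c\|\nabla w_+\|_{L^2}^2\le C\int(1+|\nabla m|)\,w_+|\nabla w_+|\le C\|\nabla w_+\|_{L^2}^{1+d/q}\|w_+\|_{L^2}^{1-d/q}.$$

By the inequalities of Young and Gronwall, $w\le0$. Subsolutions are treated in the same way.

Comparison with constants gives $\inf\phi\le U\le\sup\phi$. The barriers of (i) remain barriers for $\tilde F$, since their slopes are less than $L_*$. Comparison with them gives $|U-\phi|\le\psi'(0)\,d_\Omega$ in the layer.

For small $y$ we thus have $U(x+y,t)-U(x,t)\le L_0|y|$ on the boundary of $\Omega\cap(\Omega-y)$, and also at $t=0$. A last comparison extends this to the interior. Therefore $|\nabla U|\le L_0$, and so $|\nabla U_*|\le L_0$.

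The functions $u^{k_h}$ have slopes at most $L_*+1$. Their residuals for $F$ and for $\tilde F$ therefore agree, and are bounded. They converge uniformly to $U_*\in C^1(\bar\Omega)$. Lemma 7.1 gives

$$\limsup_{h\to0}\max_{\mathcal C}|\nabla_hu^{k_h}|\le L_1<L_*,$$

contrary to the choice of $k_h$. This proves the claim and the theorem. ∎
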